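# Bandit PCA with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question about online learning with matrix parameters is whether cheap algorithms must have larger regret than expensive ones. For online PCA in $\mathbb R^n$ with full information and an oblivious adversary, storing one vector was recently shown to suffice for nearly optimal regret. It was left open whether linear memory also suffices under bandit feedback, where regret $\tilde O(r\sqrt{nT})$ is achievable for instances of rank $r$. We prove that it does not. For every $r$, including $r=1$, this regret requires $\tilde\Omega(n^{3/2})$ bits of memory, and nearly linear memory loses a factor $\tilde\Omega(n^{1/4})$.

We also determine the minimax regret for dense i.i.d. instances. It is $\tilde\Theta(n^{5/4}\sqrt T)$, strictly between the known bounds of order $n\sqrt T$ and $n^{3/2}\sqrt T$. Every algorithm that attains it needs $\tilde\Omega(n^2)$ bits. The lower bounds hold for randomized algorithms with unlimited computation.

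## 1 Introduction

Principal Component Analysis (PCA) looks for the direction that captures the most variance in the data. In its online version, the algorithm picks a unit vector $w_t\in\mathbb R^n$ in trial $t$ and gains $w_t^\top X_tw_t$, where $0\preceq X_t\preceq I$ is the instance matrix. Rank one instances $x_tx_t^\top$ are called *sparse*, and instances of unrestricted rank are called *dense*. The *regret* is the amount by which the total gain falls short of the gain of the best fixed direction.

The classical algorithms maintain an $n\times n$ matrix and decompose it in each trial (Warmuth and Kuzmin, 2008). Following Hazan, Kale and Warmuth (2010), Kotłowski and Warmuth (2015) asked how much regret must be paid for a cheaper algorithm. For sparse instances their method paid a factor $n^{1/4}$. Later work showed that almost nothing has to be paid (Allen-Zhu and Li, 2017; Carmon et al., 2019). Most recently, Buzaglo, Garber, Hazan and Shamir (2026) obtained nearly optimal regret against oblivious adversaries while storing a single vector.

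In *bandit PCA* (Kotłowski and Neu, 2019) the algorithm observes only its own gain. Blanchard, Ostrovskii and Saha (2026) achieve regret $\tilde O(r\sqrt{nT})$ for instances of rank at most $r$, again by maintaining a matrix. Buzaglo et al. ask whether linear memory suffices for this bound against an oblivious adversary.

In this paper we show that bandit feedback does force a trade-off between resources and regret. For long horizons our results are as follows.

| Instances | Memory in bits | Regret |
|---|---|---|
| oblivious, rank $r$ | $n\le M\le n^2$ | $\tilde\Omega\big(r\,n^{1/4}\sqrt T\,(n^2/M)^{1/2}\big)$ |
| i.i.d., rank $r$ | $n\le M\le n^2$ | $\tilde\Omega\big(r\,n^{1/4}\sqrt T\,(n^2/M)^{1/4}\big)$ |
| i.i.d., dense | unlimited | $\tilde\Theta\big(n^{5/4}\sqrt T\big)$ |

The first line answers the question of Buzaglo et al. in the negative. The other two show that optimal regret on dense i.i.d. instances requires about as much memory as a full matrix.

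The adversary hides a weak linear signal behind several *walls*, which are quadratic penalties on random subspaces. Finding the signal requires probing many directions, and a probe is affordable only if it nearly avoids the walls. With $M$ bits the algorithm can remember only about $M/n$ such directions, so it must keep finding new ones. Each additional wall makes this harder, because the probes that locate one wall must avoid the higher walls. Finally, a slowly changing decoy prevents the algorithm from learning much by reusing old directions.

**Related work.** Kotłowski and Neu (2019) proved the bounds $\tilde O(n\sqrt{rT})$ and $\tilde\Omega(r\sqrt T)$. Blanchard et al. (2026) closed this gap, with a lower bound that uses an adaptive adversary. Our Theorem 6 shows that dense i.i.d. instances are strictly easier. Regret $\tilde O(n\sqrt T)$ was known for stochastic problems whose mean has rank one or a constant eigengap (Lattimore and Hao, 2021; Huang et al., 2021). The latter paper uses a noisy power method (see also Hardt and Price, 2014), as does the second stage of our algorithm.

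Several parts of the lower bound have precedents.

- Marsden et al. (2022) used the fact that a small memory cannot hold many independent vectors orthogonal to a random matrix. Blanchard (2024) nested this idea over several scales. Both concern noiseless optimization oracles.
- Hidden walls that make exploration costly appear in lower bounds for bandit convex optimization without memory limits (Rajaraman, 2026; arXiv:2612.50388). The exponent $5/4$ arises there as well.
- Dekel et al. (2014) used temporally correlated noise against algorithms that rarely switch actions.

**New conjecture.** We conjecture that with unlimited memory, regret $\tilde O(n^{5/4}\sqrt T)$ is achievable against every oblivious adversary. If so, the first line of the table makes quadratic memory necessary for optimal regret on dense oblivious instances too.

## 2 Problem setting

Let $n,T\ge2$ and $1\le r\le n$. The instances $X_1,\dots,X_T$ satisfy $0\preceq X_t\preceq I$, have rank at most $r$, and are independent of the algorithm's randomness. In trial $t$ the algorithm plays a unit vector $w_t$ and observes $w_t^\top X_tw_t$. Its regret is
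$$\mathcal R=\mathbb E\Big[\lambda_{\max}\Big(\sum_tX_t\Big)-\sum_tw_t^\top X_tw_t\Big].$$

An algorithm with *$M$ bits of memory* has a state in $\{0,1\}^M$ and free access to an unlimited read-only random seed. The vector $w_t$ is any measurable function of $t$, the seed and the state. The next state is any measurable function of these and the observed gain. Memory has to be counted in bits, since one exact real number can encode a matrix. An algorithm that stores $\tilde O(n)$ numbers with polylogarithmic precision has $M=\tilde O(n)$.

We write $\ell=\ln(nT)$. The symbols $\tilde O$ and $\tilde\Omega$ hide absolute constants and fixed powers of $\ell$. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

## 3 The adversary

We begin with a lemma that limits how strongly adaptive linear measurements can depend on a sub-Gaussian parameter. It combines the method of mixtures (Abbasi-Yadkori et al., 2011) with a decoupling argument in the spirit of Russo and Zou (2016). The proof is in Appendix A.

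**Lemma 1.** *Let $\theta$ be a random vector with $\mathbb Ee^{\langle\theta,x\rangle}\le e^{\nu\|x\|^2/16}$ for all $x$. Let $\zeta$ be a standard Gaussian vector and $\xi_t$ standard Gaussian variables, independent of each other and of $\theta$. Consider finitely many observations*
$$y_t=m_t+\langle\theta,\phi_t\rangle+\langle\zeta,\psi_t\rangle+\xi_t,$$
*where $m_t,\phi_t,\psi_t$ are functions of the earlier observations. Let $\Phi,\Psi$ have rows $\phi_t,\psi_t$, and put*
$$\gamma=\ln\det\big(I+\nu\,\Phi^\top(I+\Psi\Psi^\top)^{-1}\Phi\big).$$

*(a) Let $\mathcal B$ be a set of pairs such that, for every fixed $y$, the prior probability of $(\theta,y)\in\mathcal B$ is at most $e^{-\alpha}$. Then $\Pr[(\theta,y)\in\mathcal B,\ \gamma\le M]\le e^{M-\alpha/4}$.*

*(b) If $\|x(y)\|\le1$ for all $y$, then $\mathbb E\langle\theta,x(y)\rangle\le\sqrt{\nu\,\mathbb E\gamma}$.*

**The Gaussian game.** We first work with additive noise, and pass to legal instances at the end. Put $d=n-1$ and write $w=(a,u)\in\mathbb R\times\mathbb R^d$. Split the trials into $J$ consecutive blocks $B_1,\dots,B_J$ of length at most $2T/J$. Draw independently:

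- *walls* $A_1,\dots,A_L$, uniformly random orthogonal projections in $\mathbb R^d$ of rank $\lfloor d/(2L)\rfloor$;
- a *target* $v\sim\mathcal N(0,\varepsilon^2I/d)$;
- *decoys* $z_1,\dots,z_J\sim\mathcal N(0,\sigma^2I)$.

In trial $t\in B_i$ the algorithm observes $y_t=f_t(w_t)+\xi_t$, with independent $\xi_t\sim\mathcal N(0,1)$ and
$$f_t(a,u)=a\,\langle v+z_i,u\rangle-\sum_{j=1}^Lh_j\,u^\top A_ju .$$

The walls are sub-Gaussian: for an absolute constant $c_0\ge1$ and every $H$,
$$\mathbb E\exp\langle A_j-\mathbb EA_j,H\rangle\le\exp\big(c_0\|H\|_F^2/d\big).\tag{1}$$
Indeed, a 1-Lipschitz function of a Haar matrix $O\in SO(d)$ is sub-Gaussian with variance proxy $O(1/d)$ (Meckes, 2019, Chapter 5). For a projection $P$, the map $O\mapsto\langle OPO^\top,H\rangle$ is $2\|H\|_F$-Lipschitz.

Fix $c=10^{-5}$, a constant $C_1$ large in terms of $c_0$, and a constant $C_2$ large in terms of $C_1$. Define
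$$k=\Big\lceil\frac{C_1\ell^3M}{d}\Big\rceil,\qquad Q=\frac{M}{8k^2\ell},\qquad M_0=\Big\lfloor\frac{d^2}{C_2\ell^7}\Big\rfloor,\qquad \Lambda=3000c_0C_2\ell^8,\qquad b=1-2^{1-L}.$$
Until the theorem, assume $n\le M\le M_0$ and $L\le\ell$. Then $d\ge C_2\ell^7$, $1\le Q\le n$ and $4k\ell\le cd$. We treat algorithms with unlimited memory at the same time. In this *unlimited case* we set $L=J=1$, and $M=M_0$ is only a parameter of the analysis.

The heights of the walls are $h_j=h_1Q^{-(j-2+2^{1-j})}$. With $h_0=h_1$ they satisfy
$$h_{j+1}^2/h_j=h_1Q^{-j}\qquad(0\le j<L).\tag{2}$$
The remaining parameters will be chosen so that
$$\sum_{j=1}^Lh_j\le1,\qquad 8\sigma^2\le d^{-2}.\tag{3}$$

Let $\nu_j=16c_0h_j^2/d\le1$. For an interval $\mathcal I$ of trials define
$$\Sigma(\mathcal I)=\sum_{t\in\mathcal I}u_tu_t^\top,\qquad W(\mathcal I)=\sum_{j=1}^Lh_j\langle A_j,\Sigma(\mathcal I)\rangle,\qquad \gamma_j(\mathcal I)=\ln\det\Big(I+\nu_j\sum_{t\in\mathcal I}(u_t\otimes u_t)(u_t\otimes u_t)^\top\Big).$$
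Thus $W(\mathcal I)$ is the penalty paid during $\mathcal I$, and $\gamma_j(\mathcal I)$ measures what $\mathcal I$ reveals about wall $j$. We write $W$ for the total penalty.

The next lemma says that an algorithm that is learning little about a wall must stay close to a $k$-dimensional subspace, or else pay a penalty.

**Lemma 2.** *With probability at least $1-1/T$ the following holds. For every $j$ and every interval $\mathcal I$ with $\gamma_j(\mathcal I)\le M$, there is a rank $k$ projection $P$ with*
$$\sum_{t\in\mathcal I}\|u_t-Pu_t\|^2\le 8L\,W(\mathcal I)/h_j .$$
*In the unlimited case this holds for the intervals that begin at trial 1.*

*Proof.* Fix $j$, $\mathcal I$, an integer $m\in[k,d]$ and a state $s$. Condition on the seed, the target, the decoys and all walls except $A_j$. Consider the run on $\mathcal I$ that starts in state $s$ and uses the noise $(\xi_t)_{t\in\mathcal I}$. By (1), Lemma 1 applies to this run with $\theta=-h_j(A_j-\mathbb EA_j)$, $\phi_t=u_t\otimes u_t$, $\psi_t=0$ and $\nu=\nu_j$.

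Let $P_m$ project onto the top $m$ eigenvectors of $\Sigma(\mathcal I)$, with ties broken measurably. It is a function of the observations. For fixed observations, $\mathbb E\langle A_j,P_m\rangle\ge m/(4L)$ and $\|P_m\|_F^2=m$. So (1) and Chernoff's bound give
$$\Pr_{A_j}\big[\langle A_j,P_m\rangle<m/(8L)\big]\le e^{-\alpha},\qquad \alpha=\frac{kd}{256c_0L^2}\ge\frac{C_1\ell M}{256c_0}.$$
By Lemma 1(a), the run has both $\langle A_j,P_m\rangle<m/(8L)$ and $\gamma_j(\mathcal I)\le M$ with probability at most $e^{M-\alpha/4}$.

The actual run on $\mathcal I$ is one of these $2^M$ runs. In the unlimited case only the initial state has to be considered. A union bound over $j,\mathcal I,m,s$ gives failure probability at most $LT^2d\,2^Me^{M-\alpha/4}\le1/T$.

Suppose that no failure occurs and $\gamma_j(\mathcal I)\le M$. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\Sigma(\mathcal I)$, and let $\mu_{d+1}=0$. Then
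$$\frac{W(\mathcal I)}{h_j}\ge\sum_m(\mu_m-\mu_{m+1})\langle A_j,P_m\rangle\ge\frac1{8L}\sum_{m\ge k}m(\mu_m-\mu_{m+1})\ge\frac1{8L}\sum_{m>k}\mu_m .$$
Take $P=P_k$. ∎

What the algorithm learns about the target and the decoys is controlled by
$$\Gamma=\sum_{i=1}^J\ln\det\big(I+8\sigma^2\,\Sigma(B_i)\big).$$
We bound $\Gamma$ by passing from each wall to the next lower one.

**Lemma 3.** *On the event of Lemma 2,*
$$\Gamma\le3Jk\ell+\Lambda W\Big(\frac{8\sigma^2}{h_L}+\frac{h_L}{d^2Q^b}\Big).$$

*Proof.* For at most $T$ vectors $\phi_t$ of norm at most 1, any $\nu\le1$ and any subspace $U$,
$$\ln\det\Big(I+\nu\sum_t\phi_t\phi_t^\top\Big)\le\ell\dim U+\nu\sum_t\operatorname{dist}(\phi_t,U)^2.\tag{4}$$
To see this, bound the determinant by the product of the determinants of the blocks on $U$ and $U^\perp$ (Fischer's inequality). The first block has eigenvalues at most $1+T$. For the second use $\ln\det(I+X)\le\operatorname{tr}X$.

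Suppose an interval $\mathcal I$ is cut into $q$ intervals, each with $\gamma_j\le M$. Lemma 2 gives a projection $P$ for each piece. The range of $P\otimes P$ has dimension $k^2$, and its squared distance from $u\otimes u$ is $\|u\|^4-\|Pu\|^4\le2\|u-Pu\|^2$. Apply (4), taking for $U$ first the sum of the ranges of the $P\otimes P$, and then the sum of the ranges of the $P$. For every $i$ we obtain
$$\gamma_i(\mathcal I)\le qk^2\ell+16L\nu_i\frac{W(\mathcal I)}{h_j},\tag{5}$$
$$\ln\det\big(I+8\sigma^2\Sigma(\mathcal I)\big)\le qk\ell+64L\sigma^2\frac{W(\mathcal I)}{h_j}.\tag{6}$$

Cut the trials greedily, from left to right, into maximal intervals with $\gamma_j\le M$. Call these the *$j$-periods*, and let $N_j$ be their number. One trial raises $\gamma_j$ by at most $\ln2$, so each $j$-period except the last has $\gamma_j\ge M/2$. Every subinterval of a $j$-period has $\gamma_j\le M$.

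First let the memory be bounded. The $j$-periods cut the $(j+1)$-periods into at most $N_j+N_{j+1}$ pieces in total. Summing (5) over the $(j+1)$-periods gives
$$\frac M2(N_{j+1}-1)\le(N_j+N_{j+1})\frac M{8Q}+16L\nu_{j+1}\frac W{h_j}.$$
This also holds for $j=0$ with $N_0=0$: apply (5) with $i=j=q=1$ to each 1-period. Put $\kappa=700c_0L/(dM)$. Using $Q\ge1$ and (2), the inequality becomes
$$N_{j+1}\le\frac43+\frac{N_j}{3Q}+\kappa Wh_1Q^{-j}.$$
By induction $N_j\le2+2\kappa Wh_1Q^{1-j}$. In particular,
$$N_L\le2+2\kappa Wh_LQ^{-b}.$$
Now cut the blocks by the $L$-periods and sum (6) to get
$$\Gamma\le(J+N_L)k\ell+64L\sigma^2W/h_L .$$
The claim follows because $2\kappa k\ell\le\Lambda/d^2$ and $8L\le\Lambda$.

In the unlimited case $b=0$. If $N_1=1$, apply (6) to the whole horizon. Otherwise apply (5) to the first period, which gives $\kappa Wh_1\ge1$. Then $\Gamma\le d\ell\le d\ell\kappa Wh_1\le\Lambda Wh_1/d^2$. ∎

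We can now prove the main result.

**Theorem 4.** *Let $1\le r\le n$, $n\le M\le n^2$ and $T\ge n^{2L+7}$ for an integer $L\ge1$. For every algorithm with $M$ bits of memory:*

- *There is a fixed sequence of instances of rank at most $r$ on which*
$$\mathcal R=\tilde\Omega\Big(r\,n^{1/4}\sqrt T\;(n^2/M)^{\frac12-2^{-L-1}}\Big).$$
- *There is a distribution of i.i.d. instances of rank at most $r$ under which*
$$\mathcal R=\tilde\Omega\Big(r\,n^{1/4}\sqrt T\;(n^2/M)^{\frac14-2^{-L-1}}\Big).$$

*Moreover, for $T\ge n^{7/2}$, every algorithm with unlimited memory has $\mathcal R=\tilde\Omega(r\,n^{1/4}\sqrt T)$ under some distribution of i.i.d. instances of rank at most $r$.*

*Proof.* If $M_0<n$, then $n=O(\ell^7)$. All claims then follow from the regret $\Omega(\sqrt T)$ forced by i.i.d. instances uniform on $\{e_1e_1^\top,e_2e_2^\top\}$. If $M>M_0\ge n$, then $n^2/M=O(\ell^7)$ and the first two claims follow from the last. The bound on $T$ implies $L\le\ell$. We may therefore use the standing assumptions above.

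*Parameters.* Let $J$ be an integer with $1\le J\le(cd/(4k\ell))^2$, and set
$$\varepsilon^2=\frac{c\,d^{5/2}J^{1/4}Q^{b/2}}{6\Lambda T},\qquad\sigma^2=\frac{\varepsilon^2\sqrt J}{d},\qquad h_L=\sqrt8\,\sigma d\,Q^{b/2}.$$
Then $h_L^2\le d^{7/2}J^{3/4}Q^{3b/2}/T$. In the unlimited case this is at most 1. Otherwise $J\le n^2$ and $Q\le n$ give
$$h_1^2\le n^{2L-2}h_L^2\le n^{2L+9/2}/T\le n^{-2}.$$
So (3) holds in both cases.

Always $\Gamma\le T$, so the failure event of Lemma 2 adds at most 1 to $\mathbb E\Gamma$. Put $x=\mathbb EW/(\varepsilon T)$. Lemma 3 and the choice of parameters yield
$$\mathbb E\Gamma\le4Jk\ell+\frac{6\Lambda\sigma}{dQ^{b/2}}\,\mathbb EW\le c\,d\sqrt J\,(1+x).\tag{7}$$

*Gain from the decoys.* Condition on the seed and on all hidden variables except $z_i$. Apply Lemma 1(b) with $\theta=z_i$, $\nu=8\sigma^2$, $\psi_t=0$ and $\phi_t=a_tu_t\mathbf 1[t\in B_i]$. Take for $x(y)$ the average of $a_tu_t$ over $B_i$. Since $|a_t|\le1$, the quantity $\gamma$ is at most the $i$-th term $\Gamma_i$ of $\Gamma$. By Jensen's inequality,
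$$\frac1T\,\mathbb E\sum_i\sum_{t\in B_i}a_t\langle z_i,u_t\rangle\le\frac2J\sum_i\sqrt{8\sigma^2\,\mathbb E\Gamma_i}\le6\varepsilon\sqrt{\frac{\mathbb E\Gamma}{d\sqrt J}}.$$

*Gain from the target.* Condition on the seed and the walls. Apply Lemma 1(b) with $\theta=v$, $\nu=8\varepsilon^2/d$, $\phi_t=a_tu_t$ and $\zeta=(z_1,\dots,z_J)/\sigma$. Let $\Phi_i$ consist of the rows of $\Phi$ in block $B_i$. The matrix $\Psi\Psi^\top$ is block diagonal with blocks $\sigma^2\Phi_i\Phi_i^\top$. Since $s/(1+s)\le\ln(1+s)\le s$ for $s\ge0$,
$$\gamma\le\nu\sum_i\operatorname{tr}\big(\Phi_i^\top(I+\sigma^2\Phi_i\Phi_i^\top)^{-1}\Phi_i\big)\le\frac\nu{\sigma^2}\,\Gamma .$$
Hence
$$\frac1T\,\mathbb E\sum_ta_t\langle v,u_t\rangle\le\frac\nu\sigma\sqrt{\mathbb E\Gamma}=8\varepsilon\sqrt{\frac{\mathbb E\Gamma}{d\sqrt J}}.$$

*Regret in the Gaussian game.* Add the two gains and subtract the penalty. By (7) and $14\sqrt c\le1/8$,
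$$\frac1T\,\mathbb E\sum_tf_t(w_t)\le\varepsilon\big(14\sqrt{c(1+x)}-x\big)\le\varepsilon/8 .$$
The common kernel of the walls has dimension at least $d/2$. Let $v'$ be the projection of $v$ onto it, and let $w^*=(1,v'/\|v'\|)/\sqrt2$. This vector pays no penalty and is independent of the decoys. So $\mathbb Ef_t(w^*)=\frac12\mathbb E\|v'\|\ge\varepsilon/(2\sqrt\pi)\ge\varepsilon/4$, and
$$\mathbb E\sum_t\big(f_t(w^*)-f_t(w_t)\big)\ge\varepsilon T/8.\tag{8}$$

*Legal instances.* Write $f_t(w)=w^\top H_tw$ with $H_t$ symmetric. As in Kotłowski and Neu (2019), we realize the noise by a multiple of the identity. Put
$$\beta=2+4\sqrt\ell,\qquad Y_t=\frac12I+\frac{H_t+\xi_tI}{2\beta}.$$
Call trial $t\in B_i$ *regular* if $\|v+z_i\|\le1$ and $|\xi_t|\le4\sqrt\ell$. In a regular trial $\|H_t\|\le2$, so $0\preceq Y_t\preceq I$. By (3), the coordinates of $v+z_i$ have variance at most $1/(4d^2)$. Thus all trials are regular except with probability at most $T(e^{-d}+2e^{-8\ell})\le(nT)^{-6}$.

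Let $\Pi_t$ be independent uniformly random rank $r$ projections in $\mathbb R^n$. Set $X_t=Y_t^{1/2}\Pi_tY_t^{1/2}$ in regular trials and $X_t=0$ otherwise. These instances are legal. By rotation invariance, the feedback in a regular trial is
$$\Big(\frac12+\frac{y_t}{2\beta}\Big)\pi_t,$$
where $\pi_t$ has the law of $e_1^\top\Pi_te_1$ and is independent of the hidden variables, the noise and the past.

A bandit PCA algorithm therefore yields an algorithm for the Gaussian game with the same memory. It reads $\pi_t$ from its seed and forms this feedback, clipped to $[0,1]$. The two games can be coupled to agree when all trials are regular. Since $\mathbb E\|H_t\|^2=O(1)$, the Cauchy–Schwarz inequality shows that the exceptional event changes (8) by at most 1. As $\mathbb E\Pi_t=(r/n)I$ and $\varepsilon T\ge16$, comparison with $w^*$ gives
$$\mathcal R\ge\frac r{2\beta n}\Big(\frac{\varepsilon T}8-1\Big)=\tilde\Omega\big(r\,n^{1/4}\sqrt T\,J^{1/8}Q^{b/4}\big).$$

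Here $Q=\tilde\Omega(n^2/M)$ and $b/4=\frac14-2^{-L-1}$. The largest allowed $J$ is $\tilde\Omega((n^2/M)^2)$. With this $J$, averaging over the instances gives a fixed sequence as in the first claim. For $J=1$ the instances are i.i.d. given the hidden variables. Averaging over those variables gives the other two claims. ∎

For $n\ge4$ and $L=\lceil\log_2\log_2n\rceil$, the term $2^{-L-1}$ in the exponents costs only a constant factor. At $T=n^{2L+7}$, the quantity $\ell$ is polylogarithmic in $n$. So regret $\tilde O(r\sqrt{nT})$ against oblivious adversaries requires $M=\tilde\Omega(n^{3/2})$, and $M=\tilde O(n)$ forces regret $\tilde\Omega(r\,n^{3/4}\sqrt T)$. Polynomial horizons already give a separation: with $L=2$ and $T=n^{11}$, nearly linear memory loses a factor $\tilde\Omega(n^{1/8})$.

## 4 The algorithm

We now match the last claim of Theorem 4 for dense instances. A *query* to a symmetric matrix $C$ at a unit vector $z$ returns $z^\top Cz$ plus fresh, centered, sub-Gaussian noise with variance proxy $1/4$. The following version of the noisy power method needs no eigengap. It is proved in Appendix B.

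**Lemma 5.** *Let $\|C\|\le6$ and $1/(6\sqrt n)\le\tau\le1$. There is a procedure that makes $O(n^2\ell^3/\tau^2)$ queries and either returns a unit vector or gives up. With probability at least $1-(nT)^{-3}$, any returned vector $z$ has $z^\top Cz\ge0$, and a vector is returned if $\lambda_{\max}(C)\ge3\tau$.*

Let the instances be i.i.d. with mean $G$. Put $g=\lambda_{\max}(G)$ and $D=gI-G$, and call $w^\top Dw\ge0$ the *cost* of playing $w$. For $0<\delta\le1$, a pair $(S,s)$ is a *$\delta$-model* if
$$\tfrac12(D+\delta I)\preceq S\preceq2(D+\delta I),\qquad|s-g|\le\delta .$$
In particular, $(I,0)$ is a 1-model.

The algorithm has three stages:

1. Refine the model, halving its accuracy parameter each time, until it is a $\delta$-model.
2. In the coordinates defined by $S$, use Lemma 5 and bisection to find a vector of cost $O(\delta\tau)$.
3. Play this vector in all remaining trials.

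The saving comes from estimating the whole matrix only to accuracy $\delta$, which is much coarser than the final accuracy $\delta\tau$.

**Theorem 6.** *For every distribution of i.i.d. instances $0\preceq X_t\preceq I$, the algorithm, with $\delta$ and $\tau$ depending only on $n$ and $T$, has*
$$\mathcal R=\tilde O\big(n^{5/4}\sqrt T\big).$$

*Proof.* The matrix Hoeffding inequality (Tropp, 2012) gives $\mathbb E\lambda_{\max}(\sum_tX_t)\le Tg+O(\sqrt{T\ln n})$. So it suffices to bound the expected total cost. Costs are nonnegative, so in the analysis we may let the first two stages run past the horizon.

*The cost of a query.* Let $(S,s)$ be a $\delta$-model and let $|q-g|\le3\delta$. Put
$$C_q=S^{-1/2}(G-qI)S^{-1/2}.$$
Since $\pm(G-qI)\preceq D+3\delta I\preceq6S$, we have $\|C_q\|\le6$.

To query $C_q$ at $z$, let $x=S^{-1/2}z$. Then $\frac14\le\|x\|^2\le2/\delta$ and $x^\top Dx\le2$. Play $x/\|x\|$ for $\lceil\|x\|^4\rceil$ trials, and return $\|x\|^2(\bar y-q)$, where $\bar y$ is the average gain. By Hoeffding's lemma this is a valid query. Its cost is at most
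$$(\|x\|^4+1)\cdot\frac2{\|x\|^2}\le\frac{12}\delta .$$

*Stage 1.* Given a $\delta$-model, estimate each entry of $C_s$ from $O(n\ell)$ separate queries. Use $e_i$ for the diagonal entries, and half the difference of the queries at $(e_i\pm e_j)/\sqrt2$ for the others. A symmetric matrix with independent, centered, $O(1)$-sub-Gaussian entries has norm $O(\sqrt n+t)$ with probability at least $1-4e^{-t^2}$ (Vershynin, 2018, Section 4.4). So with probability at least $1-(nT)^{-3}$ the estimate satisfies $\|\hat C-C_s\|\le1/32$.

Then $\hat G=sI+S^{1/2}\hat CS^{1/2}$ satisfies
$$\pm(\hat G-G)\preceq(D+\delta I)/16 .$$
Let $s'=\lambda_{\max}(\hat G)$. The last display gives $\hat G\preceq(g+\delta/16)I$. Evaluating it at a top eigenvector of $G$ gives $s'\ge g-\delta/16$. Hence $S'=(s'+\delta/2)I-\hat G$ satisfies
$$\pm\big(S'-(D+\tfrac\delta2I)\big)\preceq\tfrac1{16}D+\tfrac\delta8I\preceq\tfrac14\big(D+\tfrac\delta2I\big).$$
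So $(S',s')$ is a $\delta/2$-model. The costs of successive refinements form a geometric series, and reaching a $\delta$-model costs $O(n^3\ell/\delta)$ in total.

*Stage 2.* Let $\tau\le1/6$. If Lemma 5 applied to $C_q$ returns $z$, then the direction of $S^{-1/2}z$ has expected gain at least $q$. If $q\le g-6\delta\tau$ and $w^*$ is a unit top eigenvector of $G$, then
$$\lambda_{\max}(C_q)\ge\frac{g-q}{w^{*\top}Sw^*}\ge3\tau ,$$
so a vector is returned.

Start from the interval $[s-2\delta,s+\delta]$, and obtain a vector at its left end. Then bisect. Move the left end to the midpoint if a vector is returned there, and move the right end otherwise. We always hold a vector whose expected gain is at least the left end, and the right end stays at least $g-6\delta\tau$. After $O(\ell)$ steps the interval has length at most $\delta\tau$, so our vector has cost at most $7\delta\tau$. This stage costs $O(n^2\ell^4/(\delta\tau^2))$.

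*Tuning.* The failure events add $O(1)$ to the expected cost. Up to logarithmic factors, the total is at most
$$\frac{n^3}\delta\,\mathbf 1[\delta<1]+\frac{n^2}{\delta\tau^2}+T\delta\tau .$$

- If $T>n^{7/2}$, take $\tau=1/(6\sqrt n)$ and let $\delta$ be the largest power of $\frac12$ not exceeding $n^{7/4}/\sqrt T$.
- If $n^{5/2}\le T\le n^{7/2}$, take $\delta=1$ and $\tau=n^{5/4}/(6\sqrt T)$.

In both cases each term is $O(n^{5/4}\sqrt T)$. If $T<n^{5/2}$, the trivial bound $\mathcal R\le T$ suffices. ∎

Together with Theorem 4 for $r=n$, this shows that the minimax regret for dense i.i.d. instances is $\tilde\Theta(n^{5/4}\sqrt T)$ for all $T\ge n^{7/2}$. The algorithm stores $O(n^2)$ numbers. By the second claim of Theorem 4, any algorithm that attains this regret at the horizon $n^{O(\log\log n)}$ used above needs $\tilde\Omega(n^2)$ bits.

## 5 Conclusions

With full information and an oblivious adversary, online PCA can replace its matrix parameter by a vector at almost no cost. With bandit feedback this is impossible, even for sparse instances. For dense i.i.d. instances we found the minimax regret up to logarithmic factors and showed that it requires nearly quadratic memory.

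We have not shown that the exponents of $n^2/M$ in Theorem 4 are tight when $M\ll n^2$. We also do not know whether any algorithm with linear memory has regret $\operatorname{poly}(n)\sqrt T$ against oblivious adversaries.

## Appendix A. Proof of Lemma 1

Let $F(\theta,y)\in[-\infty,\infty)$ satisfy $\mathbb E_\theta e^{F(\theta,y)}\le1$ for every fixed $y$. We show that
$$\mathbb E\,e^{F/4-\gamma}\le1.\tag{9}$$

Put $K_0=I+\Psi\Psi^\top$, $K=K_0+\nu\Phi\Phi^\top$ and $\mu=\Phi\theta$. Then $e^\gamma=\det K/\det K_0$. Write $\mathcal N(y;a,K)$ for the Gaussian density formula.

Given $\theta$ and $\zeta$, the chain rule shows that the density of the observations is $\mathcal N(y;m+\mu+\Psi\zeta,I)$, where $m,\Phi,\Psi$ are evaluated at $y$. For fixed $y$ these are constants. Integrating over $\zeta$ therefore gives the density
$$p_\theta(y)=\mathcal N(y;m+\mu,K_0).$$
Now replace $\theta$ by $i\theta+\theta'$ and integrate over $\theta'\sim\mathcal N(0,\nu I)$. This shows that, for each $\theta$,
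$$q_i(y)=\mathcal N(y;m+i\mu,K),\qquad i=0,1,2,$$
are probability densities in $y$. Note that $q_0$ does not depend on $\theta$.

Let $Z=\mu^\top K^{-1}\mu$. From $K\succeq K_0$ and the parallelogram identity,
$$p_\theta\le e^{\gamma/2}q_1=e^{\gamma/2+Z/2}\sqrt{q_0q_2}.\tag{10}$$

We have $Z=\theta^\top H\theta/\nu$ with $H=\nu\Phi^\top K^{-1}\Phi$. Woodbury's identity gives $I-H=(I+\nu\Phi^\top K_0^{-1}\Phi)^{-1}$. So $0\preceq H\prec I$ and $\det(I-H)=e^{-\gamma}$. For fixed $y$ and a standard Gaussian vector $\omega$,
$$\mathbb E_\theta e^{2Z}=\mathbb E_\omega\mathbb E_\theta\exp\Big(\frac2{\sqrt\nu}\langle\theta,H^{1/2}\omega\rangle\Big)\le\mathbb E_\omega e^{\omega^\top H\omega/4}=\det(I-H/2)^{-1/2}\le e^{\gamma/2}.$$
By the Cauchy–Schwarz inequality, $\mathbb E_\theta e^{Z+F/2}\le e^{\gamma/4}$. Using (10) and Cauchy–Schwarz once more,
$$\mathbb E\,e^{F/4-\gamma}\le\Big(\mathbb E_\theta\int q_2\,dy\Big)^{1/2}\Big(\int q_0\,e^{-\gamma}\,\mathbb E_\theta e^{Z+F/2}\,dy\Big)^{1/2}\le1 .$$
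This proves (9).

For (a), take $F=\alpha$ on $\mathcal B$ and $F=-\infty$ elsewhere. For (b), take $F=s\langle\theta,x(y)\rangle-\nu s^2/16$ with $s>0$. Then (9) and Jensen's inequality give $\mathbb E\langle\theta,x(y)\rangle\le\nu s/16+4\,\mathbb E\gamma/s$. Minimizing over $s$ finishes the proof. ∎

## Appendix B. Proof of Lemma 5

We first estimate $Cz$ for a unit vector $z$. Draw $u$ uniformly from the sphere. Since
$$u^\top Cz=\tfrac14\big[(z+u)^\top C(z+u)-(z-u)^\top C(z-u)\big],$$
two rescaled queries give a number $p$ with $\mathbb E[p\mid u]=u^\top Cz$ and $\mathbb E[p^2\mid u]\le37$. The vector $npu$ has mean $Cz$ and second moment matrix at most $37nI$. Averaging $37n^2$ copies gives $Cz+e$, where $\mathbb Ee=0$ and $\mathbb Eee^\top\preceq I/n$.

Start from a uniformly random unit vector $z_0$. With $\eta=\tau/1024$ and a fresh estimate in each step, iterate
$$z_{i+1}=z_i+\eta\,(Cz_i+\|z_i\|e_i).$$
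Suppose $\mu=\lambda_{\max}(C)\ge3\tau$, and let $v$ be a unit top eigenvector. Let $N$ be the first $i$ with $z_i^\top Cz_i>(\mu-\tau)\|z_i\|^2$, and put $x_i=z_i/(1+\eta\mu)^i$. For $i<N$, conditionally on the past,
$$\mathbb E\|z_{i+1}\|^2\le\big(1+2\eta(\mu-\tau)+37\eta^2\big)\|z_i\|^2\le\big((1+\eta\mu)^2-\eta\tau\big)\|z_i\|^2 .$$
Since $(1+\eta\mu)^2\le2$, it follows that
$$\mathbb E\big[\|x_i\|^2\,\mathbf 1[N\ge i]\big]\le(1-\eta\tau/2)^i.\tag{11}$$

The sequence $\langle v,x_{\min(i,N)}\rangle$ is a martingale. By (11), the variances of its increments sum to at most $2\eta/(\tau n)=1/(512n)$. For a suitable $m=O(\ell/\tau^2)$ we now have three facts:

- By the Paley–Zygmund inequality, $|\langle v,x_0\rangle|\ge1/(2\sqrt n)$ with probability at least $3/16$.
- By Chebyshev's inequality, the martingale at step $m$ differs from its initial value by at least $1/(4\sqrt n)$ with probability at most $1/32$.
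- By (11), the probability that both $N\ge m$ and $\|x_m\|\ge1/(4\sqrt n)$ is at most $1/32$.

If the first event occurs and the other two do not, then $N<m$. So with probability at least $1/8$, some iterate has Rayleigh quotient at least $2\tau$.

Repeat the iteration $O(\ell)$ times independently. Estimate the Rayleigh quotient of every nonzero iterate to within $\tau$, using $O(\ell/\tau^2)=O(n\ell)$ queries each. Return the first normalized iterate whose estimate is at least $\tau$, and give up if there is none. With suitable constants, both guarantees hold with probability at least $1-(nT)^{-3}$. There are $O(\ell^2/\tau^2)$ iterates, so the number of queries is $O(n^2\ell^3/\tau^2)$. ∎
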